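\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{hyperref}
\usepackage{booktabs}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Determinant count of Fermi Sets: A smaller universal basis and a nearly linear lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fermi Sets approximate any continuous wavefunction of $N$ fermions in $d$ dimensions, uniformly on a compact domain, by $K\le dN+1$ Slater determinants with symmetric coefficients. We lower this count and prove that its linear growth is nearly unavoidable in high dimensions. With $m=\lceil d/2\rceil$, we show that $K=(m-1)(N-1)+1$ determinants with one learnable orbital parameter are universal. This gives $K=N$ in three dimensions, and is exactly optimal for translation-invariant pairwise products. Conversely, for all $d\ge3$, universality requires $K>\frac13(N/2)^{1-1/m}$ determinants, even with learnable orbitals, backflow and hidden fermions. The required number thus grows at least as $N^{2/3}$ for $d=5$ and as $N^{3/4}$ for $d=7$, and exceeds $N/6$ once $d\ge2\log_3N$. No bound $K\le C_dN^{\alpha}$ with a fixed $\alpha<1$ can hold in all dimensions. The obstruction comes from the complex K-theory of nested clusters of particles.
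\end{abstract}

\maketitle

Most neural wavefunctions for fermions obtain their antisymmetry from a sum of determinants~\cite{pfau2020,robledo2022}. The number of determinants is a design choice that directly affects the cost of a calculation. How many are needed if the architecture is to approximate every fermionic wavefunction?

Fu's Fermi Sets~\cite{fu2026}, which build on Refs.~\cite{fu2025,ye2024}, give an upper bound. Let $\Omega\subset\mathbb R^d$ be compact and write $\bm R=(\bm r_1,\dots,\bm r_N)$. Every continuous antisymmetric function $\psi$ on $\Omega^N$ is a uniform limit of sums
\begin{equation}
\sum_{k=1}^K\phi_k(\bm R)\,\eta_k(\bm R),\qquad \eta_k(\bm R)=\det[\varphi^k_i(\bm r_j)],
\label{eq:ansatz}
\end{equation}
with continuous complex orbitals $\varphi_i^k$ and continuous complex symmetric factors $\phi_k$. The counts established in Ref.~\cite{fu2026} are $K=1$ for $d=1$, $K=2$ for $d=2$, and $K=dN+1$ otherwise.

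In this work we bound from both sides the smallest number $K_{\min}$ for which Eq.~\eqref{eq:ansatz} is universal. As in Ref.~\cite{fu2026}, the orbitals are learnable, so they may depend on the target and on the accuracy. Throughout, $N\ge2$, the domain $\Omega$ has nonempty interior, and $m=\lceil d/2\rceil$. We prove
\begin{equation}
\frac13\Big(\frac N2\Big)^{1-1/m}<K_{\min}\le(m-1)(N-1)+1 .
\label{eq:main}
\end{equation}
Table~\ref{tab:counts} lists the first cases. The upper bound is elementary. The lower bound is our principal result: its exponent tends to one as $d$ grows, and it holds for a much larger class of determinants than Eq.~\eqref{eq:ansatz}.

\begin{table}[b]
\caption{Number of determinants for uniform approximation. Lower bounds for $d\ge3$ are shown up to an absolute constant.}
\label{tab:counts}
\begin{tabular}{lccc}
\toprule
$d$ & Ref.~\cite{fu2026} & Sufficient & Necessary\\
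\midrule
$2$ & $2$ & $1$ & $1$\\
$3,4$ & $dN+1$ & $N$ & $N^{1/2}$\\
$5,6$ & $dN+1$ & $2N-1$ & $N^{2/3}$\\
$7,8$ & $dN+1$ & $3N-2$ & $N^{3/4}$\\
$\ge\max(3,2\log_3N)$ & $dN+1$ & $(m-1)(N-1)+1$ & $N$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Slater bases at separated scales---}
Regard $\mathbb R^d$ as a real subspace of $\mathbb C^m$, with coordinates $z^{(0)},\dots,z^{(m-1)}$. For $0<t<1$ and $k=1,\dots,K$, put $\tau_k=m^k$ and define
\begin{align}
\zeta_k(\bm r)&=\sum_{a=0}^{m-1}t^{a\tau_k}z^{(a)},\nonumber\\
\eta_k(\bm R)&=\det[\zeta_k(\bm r_j)^{i-1}]=\prod_{i<j}\zeta_k(\bm r_j-\bm r_i).
\label{eq:bases}
\end{align}
Each $\eta_k$ is both a Slater determinant and a pairwise product. Call a configuration $\delta$-separated if all its interparticle distances are at least $\delta$.

We claim that \emph{for $K=(m-1)(N-1)+1$, any $\delta>0$ and all sufficiently small $t$, the bases~\eqref{eq:bases} have no common zero on the $\delta$-separated configurations in $\Omega^N$.}

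For $m=1$ this is clear. Let $m\ge2$ and suppose that such common zeros exist along a sequence $t\to0$. Pass to a subsequence on which, for each $k$, the same factor of $\eta_k$ always vanishes, and on which all limits
\begin{equation}
v^a_{ij}=\lim\frac{\log|z^{(a)}_i-z^{(a)}_j|}{\log t}\in[0,\infty]
\end{equation}
exist. Separation gives $\min_av^a_{ij}=0$ for $i\ne j$. Define
\begin{equation}
u^b_{ij}=\min_{a\le b}v^a_{ij},\qquad b=0,\dots,m-2 .
\end{equation}
The triangle inequality gives $u^b_{il}\ge\min(u^b_{ij},u^b_{jl})$. Hence $u^b_{ij}\ge\theta$ is an equivalence relation on the particles, and it becomes strictly finer each time $\theta$ passes a value of $u^b$. Each $u^b$ therefore takes at most $N-1$ finite values, for a total of at most $(m-1)(N-1)$.

Now suppose $\zeta_k(\bm r_j-\bm r_i)=0$. The minimum over $a$ of $v^a_{ij}+a\tau_k$ is at most $(m-1)\tau_k$. It is attained at two indices $b<c$, since otherwise one term of $\zeta_k$ would dominate the rest. For all $a\le b$ we then have $v^a_{ij}\ge v^c_{ij}+(c-a)\tau_k\ge\tau_k$, so that
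\begin{equation}
\tau_k\le u^b_{ij}\le(m-1)\tau_k .
\end{equation}
These intervals are disjoint for different $k$. Thus $K\le(m-1)(N-1)$, a contradiction that proves the claim.

Universality follows quickly. Given $\psi$ and $\varepsilon>0$, uniform continuity and the Pauli principle provide $\delta$ such that $|\psi|\le\varepsilon$ whenever two particles are within $2\delta$. Let $0\le\chi\le1$ be continuous and symmetric, equal to $0$ when the smallest distance is at most $\delta$ and to $1$ when it is at least $2\delta$. Choose $t$ as in the claim and set
\begin{equation}
\phi_k=\frac{\chi\,\psi\,\overline{\eta_k}}{\sum_l|\eta_l|^2},
\label{eq:phi}
\end{equation}
extended by zero where $\chi=0$. These functions are continuous and symmetric, and $\sum_k\phi_k\eta_k=\chi\psi$ is within $\varepsilon$ of $\psi$.

This proves the upper bound in Eq.~\eqref{eq:main}, our first main result. The only orbital parameter to be learned is $t$. The $\phi_k$ can in turn be approximated by permutation-invariant networks~\cite{zaheer2017}, as in Ref.~\cite{fu2026}.

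\emph{Optimality among pairwise products---}
To bound a learnable architecture from below, we need one target that defeats all parameter choices. We use the following construction twice. Let $Y\subset\Omega^N$ be compact and disjoint from its image under every odd permutation. Let $Y_+$ and $Y_-$ be the unions of its images under even and odd permutations. These two sets are disjoint, and
\begin{equation}
\psi_Y(\bm R)=\frac{\dist(\bm R,Y_-)-\dist(\bm R,Y_+)}{\dist(\bm R,Y_-)+\dist(\bm R,Y_+)}
\label{eq:target}
\end{equation}
is continuous and antisymmetric, with $|\psi_Y|\le1$ everywhere and $\psi_Y=1$ on $Y$. If $\eta_1,\dots,\eta_K$ have a common zero in $Y$, then
\begin{equation}
\Big\|\psi_Y-\sum_k\phi_k\eta_k\Big\|_\infty\ge1=\|\psi_Y\|_\infty
\label{eq:failure}
\end{equation}
for all $\phi_k$. The approximation is then no better than the zero function.

Consider bases $\eta_k=\prod_{i<j}f_k(\bm r_j-\bm r_i)$, with arbitrary odd continuous complex functions $f_k$. Fix an interior point $\bm b\in\Omega$ and a small $\epsilon>0$. Let $Y$ consist of the configurations with $\bm r_1=\bm b$ and $|\bm r_j-\bm b|=j\epsilon$ for $j\ge2$. Since $2(m-1)\le d-1$, the Borsuk--Ulam theorem shows that any $m-1$ of the $f_k$ have a common zero on each sphere about the origin. Each of the particles $2,\dots,N$ can therefore be placed so as to annihilate $m-1$ prescribed bases. Equation~\eqref{eq:failure} holds whenever $K\le(m-1)(N-1)$, so the count $(m-1)(N-1)+1$ is exact for this architecture.

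\emph{Common zeros of determinants---}
A general determinant does not factor over pairs, and a different argument is needed. From now on $d\ge3$, and a \emph{generalized determinant} means $\det A(\bm R)$, where $A$ is a continuous complex square matrix of size $N+H$, for any $H\ge0$. We require that permuting the particles permutes the first $N$ columns of $A$ in the same way and leaves the others unchanged. This includes Eq.~\eqref{eq:ansatz}, backflow determinants~\cite{pfau2020} and hidden-fermion determinants~\cite{robledo2022}.

Let $L=\lfloor N/2\rfloor$, and let $p$ be an odd prime with $p^m>L$. We arrange $L$ of the particles in nested clusters. The space of ordered collision-free configurations of $p$ points in $\mathbb R^{2m-1}\subset\mathbb R^d$ has an equivariant deformation retract $F$ that is a finite complex~\cite{bz2014}. The cyclic group $C_p$ acts freely on $F$. Starting from a point $X_0$ and the trivial group $G_0$, define
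\begin{equation}
X_{l+1}=F\times X_l^{\,p},\qquad G_{l+1}=G_l^{\,p}\rtimes C_p .
\label{eq:clusters}
\end{equation}
A point of $X_{l+1}$ describes a cluster of $p^{l+1}$ particles, obtained by placing $p$ scaled-down clusters at the positions given by $F$. By compactness, a fixed small scale factor avoids all collisions. The group $G_l$ acts freely on $X_l$ by relabeling the particles.

Write $L=\sum_{l=0}^{m-1}n_lp^l$ with $0\le n_l<p$, and set
\begin{equation}
X=\prod_lX_l^{\,n_l},\qquad G=\prod_lG_l^{\,n_l}\subset S_L .
\end{equation}
Putting these clusters in disjoint regions of a small ball in $\Omega$ gives a $G$-equivariant map $x\mapsto\bm R_L(x)$ from $X$ to collision-free configurations of $L$ particles.

Let $R(G)$ be the ring of virtual complex characters of $G$, and let $KU^0(X/G)$ be the K-theory ring of complex vector bundles over $X/G$. Sending a representation $V$ to the bundle $(X\times V)/G$ defines a ring homomorphism. The topological input, proved in the Supplementary Material, is that
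\begin{equation}
\ker\big(R(G)\to KU^0(X/G)\big)\subset p\,R(G).
\label{eq:kernel}
\end{equation}
The dimension enters here: Eq.~\eqref{eq:kernel} is proved for clusters of depth up to $m-1$.

Let $w(g)$ be the number of particles moved by $g\in G$. This is the virtual character $L-[\mathbb C^L]$, where $\mathbb C^L$ is the permutation representation. We next show that
\begin{equation}
w^M\notin p\,R(G),\qquad M=\lfloor L/p\rfloor=\sum_{l\ge1}n_lp^{l-1}.
\label{eq:power}
\end{equation}
For any virtual character $y$, the function $g\mapsto y(g^p)$ is a virtual character congruent to $y^p$ modulo $pR(G)$. This is the standard congruence for Adams operations. Hence $w^{p^{l-1}}\equiv w_l$, where $w_l(g)=w(g^{p^{l-1}})$ counts the particles in cycles of length at least $p^l$. Therefore $w^M\equiv\prod_{l\ge1}w_l^{n_l}$.

Split $w_l=\sum_cw_{l,c}$ into contributions from the clusters $c$, one for each factor of $X$. Only clusters of size at least $p^l$ contribute. For a cluster of size $p^h$, with $h\ge1$, put $\omega_c=w_{h,c}$. This character equals $p^h$ if $g$ acts on $c$ as a single cycle, and is zero otherwise. It follows that
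\begin{equation}
w_{l,c}\,\omega_c=p^h\omega_c\equiv0\qquad(1\le l\le h).
\end{equation}
Expand $\prod_lw_l^{n_l}$ starting from the largest $l$. At each stage, all larger clusters already carry a factor $\omega_c$ and can contribute nothing further. The $n_l$ factors $w_l$ must then use the $n_l$ clusters of size $p^l$ once each. Thus
\begin{equation}
w^M\equiv\prod_{l\ge1}n_l!\;\prod_{|c|>1}\omega_c \pmod{pR(G)}.
\label{eq:expansion}
\end{equation}

An element of $G_{l+1}$ is a single cycle exactly when its $C_p$ component is nontrivial and the product of its $p$ components in $G_l$, taken in the resulting cyclic order, is a single cycle. The fraction of single cycles in $G_l$ is therefore $(1-1/p)^l$. The right side of Eq.~\eqref{eq:expansion} then has group average $\prod_{l\ge1}n_l!\,(p-1)^{ln_l}$, which is prime to $p$. Since every virtual character has an integer average, Eq.~\eqref{eq:power} follows.

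We can now conclude that \emph{any $K\le M$ generalized determinants have a common zero on the image of any continuous $G$-equivariant map $\iota:X\to\Omega^N$.} Here $G$ permutes the first $L$ particles. Suppose there were no common zero. For small $\epsilon>0$, the closed sets $Z_k=\{|\det A_k\circ\iota|\ge\epsilon\}$ would cover $X/G$. The map $(x,v)\mapsto A_k(\iota(x))v$ is $G$-invariant, so over $Z_k$ it trivializes the sum of $(X\times\mathbb C^L)/G$ and a trivial bundle. The K-theory class of $w$ thus vanishes on $Z_k$ and lifts to the relative group $KU^0(X/G,Z_k)$. The product of these $K$ lifts lies in
\begin{equation}
KU^0\Big(X/G,\ \bigcup_kZ_k\Big)=0 .
\end{equation}
Hence $w^K$, and with it $w^M$, vanishes in $KU^0(X/G)$. This contradicts Eqs.~\eqref{eq:kernel} and~\eqref{eq:power}.

\emph{A wavefunction that requires many determinants---}
Learnable orbitals could move their common zeros onto the nodes of the target. We use the remaining $N-L$ particles to prevent this.

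The configurations $\bm R_L(x)$ are $\delta$-separated for some $\delta>0$. Equation~\eqref{eq:bases}, applied to $L$ particles, therefore gives an antisymmetric vector $\bm\eta$ that is nonzero on all of them. Its number of real components is
\begin{equation}
2(m-1)(L-1)+2\le dL\le d(N-L),
\end{equation}
so we may regard it as a displacement of the remaining particles. Choose $\bm b\in\Omega^{N-L}$ whose entries are distinct interior points away from the clusters. For small $\epsilon>0$, define
\begin{equation}
\iota(x)=\big(\bm R_L(x),\ \bm b+\epsilon\,\bm\eta(\bm R_L(x))\big).
\end{equation}
Since $G$ has odd order, its elements are even permutations, and $\iota$ is $G$-equivariant.

Suppose a permutation $\pi$ carries $\iota(x)$ to $\iota(x')$. Each of the last $N-L$ particles is alone in its own small ball, so $\pi$ fixes them. Then $\bm R_L(x')=\pi\bm R_L(x)$, and $\bm\eta$ has the same nonzero value at these two configurations. Hence $\pi$ is even. The set $Y=\iota(X)$ thus defines a target $\psi_Y$ through Eq.~\eqref{eq:target}.

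This is our second main result. \emph{For $d\ge3$ and every odd prime $p$ with $p^m>N/2$, there is a continuous fermionic wavefunction of maximum modulus one whose uniform distance from every sum $\sum_{k=1}^K\phi_k\det A_k$ of generalized determinants is at least one, unless}
\begin{equation}
K>\frac{N}{2p}.
\label{eq:lower}
\end{equation}
Indeed, an integer $K\le N/2p$ is at most $M$, so Eq.~\eqref{eq:failure} applies.

By Bertrand's postulate there is an odd prime in $(y,3y]$ for every $y\ge1$. Taking $y=(N/2)^{1/m}$ gives the lower bound in Eq.~\eqref{eq:main}, which is trivial for $d\le2$. At fixed $d$, the prime number theorem improves the constant $1/3$ to $1-o(1)$. If $d\ge2\log_3N$, we may take $p=3$ and obtain $K_{\min}>N/6$.

The construction is local, so $d$ may count any continuous one-particle coordinates. For fermionic linear rigid molecules, with three positional and two angular coordinates, at least of order $N^{2/3}$ determinants are required.

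\emph{Comparison with other universality results---}
Hutter~\cite{hutter2020} showed that one generalized determinant is universal when discontinuous orbitals are allowed. Ye \emph{et al.}~\cite{ye2024} obtained an exact representation by $dN+1$ continuous ones and suggested that this number could be reduced. Equation~\eqref{eq:lower} limits any such reduction to a factor $O(dN^{1/m})$. Carleo and Rossi~\cite{carleo2026} proved that for $d\le3$, one fixed complex Vandermonde determinant is complete in the Sobolev norm $H^1$, and at most two are needed in $H^2$. The single complex determinant for $d=2$ and the cutoff formula~\eqref{eq:phi} appear in their work. Their result is consistent with ours, because Sobolev norms permit large pointwise errors near sets of high codimension.

Our methods also have precedents. Counting the scales at which clusters merge is related to Baris's construction of $(d-1)(N-1)+1$ weighted particle orderings~\cite{baris2026}. The permutation bundle is a classical obstruction to interpolation~\cite{cohen1978}, and the $p$-primary part $p^{m-1}$ of its stable order was found in Ref.~\cite{cckn1983}. The loss of one power of $p$ at each level of nesting, which drives the proof of Eq.~\eqref{eq:kernel}, is modeled on McClure's operations in K-theory~\cite{mcclure1986}. Related computations for iterated loop spaces are due to Langsetmo~\cite{langsetmo1993}.

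We have not determined the exact growth of $K_{\min}$ in any fixed dimension $d\ge3$. In particular, the gap between $N^{1/2}$ and $N$ remains for $d=3$. The bound~\eqref{eq:lower} also concerns determinants only, and does not apply to arbitrary antisymmetric bases. For determinants, it shows that the exponent one in the Fermi Sets theorem is the smallest that is valid in all dimensions.

\emph{Supplementary Material---} The proof of Eq.~\eqref{eq:kernel} is given below.

\clearpage
\onecolumngrid

\begin{center}
{\large\bfseries Supplementary Material for:\\[3pt]
Determinant count of Fermi Sets: A smaller universal basis and a nearly linear lower bound}
\end{center}

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{K-theory of nested clusters}

We show that a cluster of $p$ particles detects virtual characters modulo $p^{m-1}$, and that each further level of nesting costs one power of $p$. Throughout, $p$ is an odd prime, $q>1$ is a power of $p$, and $e=m-1\ge1$.

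\subsection*{Conventions and standard facts}

We work with spectra carrying an action of a finite group $\Gamma$, in the Borel sense: an equivariant map is an equivalence if its underlying map is one. We write $[A,B]^\Gamma$ for homotopy classes of maps in this category. The sphere spectrum $\Sph$, the Moore spectrum $\Sph/q$, the complex K-theory spectrum $KU$, and $KU/q=KU\wedge\Sph/q$ carry trivial actions. For a $\Gamma$-space $Z$, we write $Z_+$ for the suspension spectrum of $Z$ with a disjoint base point, and define $\widetilde Z$ by the cofiber sequence
\begin{equation}
Z_+\longrightarrow\Sph\xrightarrow{\ a_Z\ }\widetilde Z .
\label{eq:cofiber}
\end{equation}
We use the following standard facts.

\begin{enumerate}
\item[(i)] Induction and coinduction agree for a finite group. Thus $[C_{p+}\wedge A,B]^{C_p}=[A,B]$ and $[B,C_{p+}\wedge A]^{C_p}=[B,A]$.

\item[(ii)] The first $p$-torsion in the stable homotopy groups of spheres is in degree $2p-3$ (Serre). Hence $\pi_j(\Sph/q)=0$ for $1\le j\le p-1$. Since $q$ is odd, $\Sph/q$ has a unital multiplication.

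\item[(iii)] $KU$ is an $E_\infty$ ring spectrum, so its multiplication $KU^{\wedge p}\to KU$ is equivariant and preserves the unit. For a complex representation $V$, the Thom isomorphism $KU\wedge S^V\simeq KU$ carries the inclusion $S^0\to S^V$ to the character $g\mapsto\det(1-g|_V)$. The transfer followed by the collapse, $\Sph\to C_{p+}\to\Sph$, is represented in K-theory by the regular representation $\rho$.

\item[(iv)] By Atiyah's theorem~\cite{atiyah1961}, $KU^0(B\Gamma)$ is the completion of $R(\Gamma)$ at its augmentation ideal, and $KU^1(B\Gamma)=0$. For a $p$-group this ideal is nilpotent modulo $p$. In that case $[\Sph,KU/p]^\Gamma=R(\Gamma)/p$.

\item[(v)] The homology of the configuration space $F$ of $p$ ordered points in $\mathbb R^{2e+1}$ is free abelian and lies in degrees $2ej$, for $0\le j\le p-1$. It is generated by images of fundamental classes of products of spheres. There is a decomposition $H_{2ej}(F)=\bigoplus_\lambda H_\lambda$, indexed by the partitions $\lambda$ of the $p$ labels into $p-j$ blocks, and a permutation $g$ carries $H_\lambda$ to $H_{g\lambda}$~\cite{cohen1976,sinha2006}.
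\end{enumerate}

Call a $\Gamma$-space $Z$ \emph{$q$-split} if the unit $\Sph\to KU/q$ lifts, up to equivariant homotopy, along the collapse map:
\begin{equation}
\Sph\xrightarrow{\ s\ }KU/q\wedge Z_+\longrightarrow KU/q .
\end{equation}
This property is preserved when $q$ is replaced by a smaller power of $p$, and when the action is pulled back along a group homomorphism. It is also preserved by products: smash the two lifts and use the multiplications of $KU$ and $\Sph/q$.

\subsection*{A cluster of $p$ particles}

We prove that \emph{$F$ is $p^e$-split for $C_p$.} By Eq.~\eqref{eq:cofiber}, it suffices to show that $a_F$ is divisible by $p^e$ in $[\Sph,KU\wedge\widetilde F]^{C_p}$.

We first treat a model space. Let $V$ be the sum of $e$ copies of the reduced complex regular representation of $C_p$, which has real dimension $n=2e(p-1)$. Let $E=S(V)*C_p$ be the join of its unit sphere with a free orbit. This is a free $C_p$-complex of dimension $n$. Its underlying homotopy type is a wedge of $n$-spheres, so $KU^1(E)=0$. Moreover,
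\begin{equation}
\widetilde E\simeq S^V\wedge\widetilde{C_p}.
\end{equation}
The character $\det(1-g|_V)$ equals $p^e$ for $g\ne1$ and vanishes at $g=1$, so it is $(p-\rho)^e$. By (iii), the Thom isomorphism carries $a_E$ to $(p-\rho)^e a_{C_p}$. Since $\rho$ factors through the collapse $C_{p+}\to\Sph$, we have $\rho\,a_{C_p}=0$. Therefore
\begin{equation}
a_E\in p^e\,[\Sph,KU\wedge\widetilde E]^{C_p}.
\label{eq:model}
\end{equation}

We now compare $E$ with $F$. The underlying spectrum of $\widetilde F$ is the suspension of $F$. The top cell of a product of spheres splits off stably, so by (v) every homology class of $\widetilde F$ is represented by a stable map from a sphere. Because $p$ is prime, $C_p$ acts freely on the partitions with $p-j$ blocks when $0<j<p-1$. Choose one partition $\lambda$ in each such orbit, and represent a basis of $H_\lambda$ by maps $S^{2ej+1}\to\widetilde F$. By (i) we obtain a cofiber sequence of $C_p$-spectra
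\begin{equation}
C_{p+}\wedge W\longrightarrow\widetilde F\longrightarrow C,
\end{equation}
where $W$ is a finite wedge of odd-dimensional spheres. The first map is an isomorphism on homology in all degrees except $n+1$, where its source has no homology. Hence $C$ is $n$-connected.

Since $E$ is a free complex of dimension $n$, we have $[E_+,C]^{C_p}=0$. The composite $E_+\to\Sph\to\widetilde F$ therefore lifts to $C_{p+}\wedge W$. It becomes null on passing to $KU\wedge\widetilde F$, because
\begin{equation}
[E_+,\,C_{p+}\wedge W\wedge KU]^{C_p}=[E_+,\,W\wedge KU]=0
\end{equation}
by (i) and $KU^1(E)=0$. Thus $a_F:\Sph\to KU\wedge\widetilde F$ extends over $\widetilde E$. The extension induces a $KU$-module map $KU\wedge\widetilde E\to KU\wedge\widetilde F$ that sends $a_E$ to $a_F$. By Eq.~\eqref{eq:model}, $a_F$ is divisible by $p^e$, as required.

\subsection*{One level of nesting}

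We prove that \emph{if $Z$ is $pq$-split for $\Gamma$, then $Z^p$ is $q$-split for $\Gamma^p\rtimes C_p$.}

Put $Q=pq$. The main step is to construct a $C_p$-map
\begin{equation}
\nu:(\Sph/Q)^{\wedge p}\longrightarrow\Sph/q
\label{eq:nu}
\end{equation}
that extends the unit, where $C_p$ permutes the smash factors. The $p$-fold smash power of the degree-$Q$ map $\Sph\to\Sph$ gives a cube of spheres indexed by subsets $T\subset\{1,\dots,p\}$, with total cofiber $(\Sph/Q)^{\wedge p}$. We thus have an equivariant cofiber sequence
\begin{equation}
\Phi\longrightarrow\Sph\longrightarrow(\Sph/Q)^{\wedge p},
\end{equation}
where $\Phi$ is the homotopy colimit over the proper subsets $T$. The map $\nu$ exists if the composite $\Phi\to\Sph\to\Sph/q$ is equivariantly null.

In its skeletal filtration, $\Phi$ has one $j$-cell for each chain $T_0\subsetneq\dots\subsetneq T_j$ of proper subsets, so $j\le p-1$. The group $C_p$ permutes these cells freely, except for the vertex $T=\emptyset$. On a vertex $T\neq\emptyset$, the map $\Phi\to\Sph$ has degree $Q^{p-|T|}$, which is divisible by $q$.

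On the vertex $\emptyset$, it is the equivariant $p$th smash power of the degree-$Q$ map. Factor that map through a wedge of $Q$ spheres. Its $p$th power then factors through a wedge indexed by the $C_p$-set $\{1,\dots,Q\}^p$, which has $Q$ fixed points and $(Q^p-Q)/p$ free orbits. The power is therefore
\begin{equation}
Q+\frac{Q^p-Q}{p}\,\mathrm{tr}\ \in[\Sph,\Sph]^{C_p},
\end{equation}
where $\mathrm{tr}$ is the composite $\Sph\to C_{p+}\to\Sph$. Both coefficients are divisible by $Q/p=q$. This is the step at which one power of $p$ is lost.

It follows that $\Phi\to\Sph/q$ is null on the $0$-skeleton and factors through the quotient by it. That quotient is built from free cells $C_{p+}\wedge S^j$ with $1\le j\le p-1$. By (i) and (ii), every equivariant map from it to $\Sph/q$ is null. This proves the existence of $\nu$.

Now let $s:\Sph\to KU\wedge\Sph/Q\wedge Z_+$ be a lift of the unit. The composite
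\begin{equation}
\Sph\xrightarrow{\ s^{\wedge p}\ }KU^{\wedge p}\wedge(\Sph/Q)^{\wedge p}\wedge(Z^p)_+\longrightarrow KU\wedge\Sph/q\wedge(Z^p)_+
\end{equation}
is equivariant for $\Gamma^p\rtimes C_p$, where the second map uses the multiplication of $KU$ and $\nu$. Both preserve units, so collapsing $Z^p$ gives the unit of $KU/q$. Hence $Z^p$ is $q$-split.

\subsection*{Proof of the kernel bound}

The space $X_1=F$ is $p^{m-1}$-split. Suppose $X_l$ is $p^{m-l}$-split, with $l\le m-2$. Then $X_l^{\,p}$ is $p^{m-l-1}$-split for $G_{l+1}$. The same holds for $F$, on which $G_{l+1}$ acts through $C_p$, and hence for the product $X_{l+1}$. By induction, every $X_l$ with $1\le l\le m-1$ is $p$-split, and the point $X_0$ is trivially so. The product $X$ is therefore $p$-split for the $p$-group $G$. Let $s$ be a corresponding lift.

A virtual character $y\in R(G)$ determines an equivariant map $y:\Sph\to KU$. Since $G$ acts freely on $X$, we have $[X_+,KU]^G=KU^0(X/G)$, and the composite $y_X:X_+\to\Sph\to KU$ is the class of the virtual bundle associated with $y$. Because $s$ lifts the unit, the composite
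\begin{equation}
\Sph\xrightarrow{\ s\ }KU/p\wedge X_+\xrightarrow{\ 1\wedge y_X\ }KU/p\wedge KU\longrightarrow KU/p
\end{equation}
is the reduction of $y$ modulo $p$. If $y_X=0$, this reduction vanishes, and (iv) gives $y\in pR(G)$. This proves Eq.~\eqref{eq:kernel}.

\end{document}
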